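# The Price of Limited Interaction in PAC Apprenticeship Learning from a Boltzmann-Rational Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

An apprentice that learns from a noisy demonstrator can become near-optimal only by outperforming its teacher. Active inverse reinforcement learning (IRL) makes this possible by choosing where demonstrations start. We determine how many demonstrations are needed when they are collected in $K$ sessions and the learner can adapt only between sessions. Consider an arbitrary state space, horizon $H$, a reward class $\mathcal R$, and a Boltzmann-rational expert with coefficient $\beta$. The worst-case number $n$ of trajectories needed for a probably-approximately-correct (PAC) policy with regret $\epsilon$ satisfies

$$\log n\approx\frac1K\min\bigl\{H\,J(\beta\epsilon/H),\ \log|\mathcal R|\bigr\},$$

where $J$ is an explicit large-deviation rate. The upper and lower bounds have the same leading constant for every $K$, and the rate $J$ cannot be improved even for linear rewards. We also find the exponent for single-state annotations, which measures what full trajectories are worth. For linear rewards, we identify a sharp budget above which one session suffices.

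## 1 Introduction

We would like systems that learn from people to acquire their preferences without inheriting their mistakes. Bayesian IRL models mistakes by a *Boltzmann-rational* expert, who takes better actions more often but does not always take the best one. Over a long task such an expert accumulates substantial regret. An apprentice that removes this regret reaches situations the expert almost never encounters, and it needs demonstrations there.

Active IRL requests those demonstrations. Bajgar et al. (2025) proved a PAC guarantee for active IRL with a Boltzmann-rational expert. Their bound grows quadratically with the number of states, credits a trajectory with no more than a single action, and requires a new posterior after every query. They leave continuous spaces and better bounds for trajectories open.

The last requirement matters in practice, because human demonstrators are booked for a limited number of sessions. With a noisy expert, passive learning can take exponentially many demonstrations, while fully sequential learning takes polynomially many (Sekhari et al., 2023). We determine the trade-off between these extremes, at every target regret. With many actions $A$ and a rich reward class, it takes the form

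$$K\log n\approx\Bigl(\sqrt{H\log A}-\sqrt{\beta\epsilon}\Bigr)_+^2 .$$

Our contributions are as follows.

1. We give a $K$-session method for arbitrary state spaces. It selects queries using one posterior sample per session and returns a posterior PAC certificate (Theorem 1).
2. We prove a lower bound with the same exponent for every learner, even with linear rewards (Theorem 2). Together with a bound for small reward classes (Theorem 3), this gives the trade-off (Corollary 1).
3. We show that replacing trajectories by single-state annotations raises the rate from $J(\beta\epsilon/H)$ to $\log A$.
4. For linear rewards with immediate regrets at most $\mu$, we show that one session of about $e^{\beta\mu}$ annotations suffices, and that this threshold is sharp (Theorems 4 and 5).

## 2 Task formulation

Consider an undiscounted Markov decision process (MDP) with horizon $H$, initial distribution $\rho$, and an action set $\mathcal A$ of size $A\ge2$. The state space is any standard Borel space, divided into one layer per time step. The learner knows everything except the reward $r$. The reward is drawn from a known prior on a finite class $\mathcal R$ of bounded functions, and we write $h=\log|\mathcal R|$. Section 5 also treats infinite classes.

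The *immediate regret* is $\Delta_r(s,a)=V_r^*(s)-Q_r^*(s,a)$, and $\mu$ is a known upper bound on it. The expert follows

$$\pi_r(a\mid s)\propto e^{\beta Q_r^*(s,a)}\propto e^{-\beta\Delta_r(s,a)}$$

with known $\beta>0$. By the performance difference lemma (Kakade and Langford, 2002), any policy $\pi$, possibly random and history-dependent, has regret

$$R_r^\pi=\mathbb E^\pi\sum_{t=1}^H\Delta_r(s_t,a_t).\tag{1}$$

Learning takes place in $K$ *sessions*. In each, the learner submits a list of start states from any layers, chosen using earlier sessions and its own randomness. For each entry it receives an independent expert trajectory that runs to the end of the horizon. An *annotation* is a demonstration cut off after its first action. The learner uses at most $n$ demonstrations in total and then outputs a policy.

Let $\mathcal D$ denote everything the learner has seen, including its own randomness. A policy $\pi$ is *$(\epsilon,\delta)$-PAC* if $\mathbb P[R_r^\pi>\epsilon\mid\mathcal D]\le\delta$. A learner *succeeds* if its output is $(\epsilon,\delta)$-PAC with probability at least $1-\delta$. We assume $\delta<1/2$, so success implies

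$$\mathbb P[R_r^\pi\le\epsilon]\ge(1-\delta)^2>1/4.\tag{2}$$

Let $n_K^*$ be the least $n\ge1$ such that every instance with parameters $H,A,\beta$, immediate regrets at most $\mu$, and at most $e^h$ rewards has a successful $K$-session learner.

**Notation.** Logarithms are natural. We write

$$x=\frac{\beta\epsilon}{H},\qquad \Lambda=H+A+K+h+\beta\mu+\frac1{\beta\epsilon}+\frac1\delta .$$

Thus $x$ is the permitted regret per step, in units of $1/\beta$, and $\Lambda$ collects the parameters in which polynomial dependence is allowed. Rewards are *linear* if $r(s,a)=\langle\theta,\phi(s,a)\rangle$ for known bounded features $\phi\in\mathbb R^d$. In that case we add $d$ to $\Lambda$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\mathrm{TV}^2\le2\,\mathrm{hel}^2$.

## 3 Related work

We use the Bayesian model of Ramachandran and Amir (2007), with the query model and PAC criterion of Bajgar et al. (2025). We replace their discounting by a finite horizon.

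### 3.1 Learning from single action annotations

Lopes et al. (2009) and Brown et al. (2018) proposed acquisition functions for annotations. In imitation learning, forward training (Ross and Bagnell, 2010) and DAgger (Ross et al., 2011) label the states the learner visits.

For noisy experts, Sekhari et al. (2023) proved an exponential separation between offline and interactive learning. Sriraman et al. (2026) did so for experts corrupted by known noise, and Lee et al. (2026) found the optimal fully sequential rate in that model. The existence of an exponential gap is therefore known. To our knowledge, its exponent and its joint dependence on sessions and regret are new.

### 3.2 Learning from full trajectories

Kweon et al. (2023) and Bajgar et al. (2025) choose start states for expert trajectories. Letting the learner act first and then handing control to the expert is the sampling scheme of Ross and Bagnell (2014). Our method hands over when a likelihood ratio crosses a threshold. Its analysis uses Hellinger distances between trajectory laws, as do Foster et al. (2024), and a posterior inequality in the style of Zhang (2006).

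### 3.3 Other settings

Metelli et al. (2021) and Lindner et al. (2022) study optimal experts. Villin et al. (2026) choose the dynamics faced by an entropy-regularized expert. Huang et al. (2025) relate the *sharpening* of a language model to its coverage of the desired responses.

The principle that $n$ samples reach distributions about $\log n$ nats away comes from importance sampling (Chatterjee and Diaconis, 2018). Reaching a rare event in stages is the idea of multilevel splitting (Kahn and Harris, 1951). Our lower bounds reveal one secret per round, as in pointer chasing (Nisan and Wigderson, 1993). The new element is that the next secret becomes relevant precisely when the apprentice outperforms the expert.

## 4 Method

### 4.1 Certifying an apprentice policy

Assign each state-action pair the posterior conditional value at risk (Rockafellar and Uryasev, 2000) of its immediate regret:

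$$c(s,a)=\min_{u\ge0}\Bigl\{u+\delta^{-1}\,\mathbb E\bigl[(\Delta_r(s,a)-u)_+\mid\mathcal D\bigr]\Bigr\},\qquad C(\pi)=\mathbb E^\pi\sum_t c(s_t,a_t).$$

The apprentice $\pi^{\mathrm A}$ is a deterministic policy minimizing $C$, found by backward induction. It is $(\epsilon,\delta)$-PAC whenever $C(\pi^{\mathrm A})\le\epsilon$ (Lemma 2). All our learners end with this step. Brown et al. (2020) use the same risk measure for total returns.

### 4.2 Sharpening the expert

Let $p(a)\propto e^{-z_a}$ be an action distribution with $\min_a z_a=0$. For $y>0$, its *$y$-sharpening* is $q\propto p^{1+\lambda}$, where $\lambda\ge0$ is the smallest value with $\sum_a q(a)z_a\le y$. Lemma 3 shows that $\mathrm{KL}(q\|p)\le J(y)$, where

$$J(y)=\sup_{\lambda\ge0}\{\psi(\lambda)-\lambda y\},\qquad \psi(\lambda)=\max_{z\ge0}\ \log\frac{1+(A-1)e^{-z}}{1+(A-1)e^{-(1+\lambda)z}}.\tag{3}$$

To interpret $J$, suppose every state has one optimal action and all other actions lose $z/\beta$. By Cramér's theorem, at the least favourable $z$ an expert trajectory loses at most $Hy/\beta$ with probability $e^{-HJ(y)+o(H)}$.

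**Lemma 1.** *Let $G(z)=z(A-1)/(e^z+A-1)$ and $w_A=\max_{z\ge0}G(z)$.*

1. *$J$ is convex and nonincreasing, $J(0)=\log A$, and $J(y)>0$ exactly when $y<w_A$.*
2. *$\bigl|J(y)-(\sqrt{\log A}-\sqrt y)_+^2\bigr|\le\log2$.*
3. *The maximum defining $\psi$ is attained at some $z\le2+\log A$.*

The expert's own worst-case regret is $Hw_A/\beta$, as noted after Lemma 3. So $J(x)>0$ exactly when the target $\epsilon$ lies below that regret.

### 4.3 Sharpen and hand over

Set

$$x'=\Bigl(1-\frac1{2H}\Bigr)x,\qquad \eta=\frac1{2+4H^2\mu/\epsilon},\qquad \Gamma=\frac{A(2+\beta\mu+\log A)}\beta,$$

$$\ell=\frac{HJ(x')+2(1+\log A)\sqrt{H\log(1/\eta)}}K,\qquad m=\Bigl\lceil\frac{128\,e^\ell(1+h)\Gamma^2H^4}{\delta^4\epsilon^2}\Bigr\rceil .$$

Rewards $\hat r_1,\dots,\hat r_K$ define a *staged policy* $\tilde\pi$. It starts in stage 1 with a counter at zero. In stage $k\le K$ it draws its action from $q_k(\cdot\mid s)$, the $x'$-sharpening of $\pi_{\hat r_k}(\cdot\mid s)$, and adds

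$$\log\frac{q_k(a\mid s)}{\pi_{\hat r_k}(a\mid s)}$$

to the counter. Once the counter is at least $\ell$, it is reset and stage $k+1$ begins at the next state. In stage $K+1$ the policy acts arbitrarily.

Let $\rho_k$ be the law of the state at which stage $k$ begins, with a dummy value if the episode ends first. This law depends only on $\hat r_1,\dots,\hat r_{k-1}$, and $\rho_1=\rho$. Session $k$ has three steps.

1. Draw $m$ independent start states from $\rho_k$ by simulation.
2. Request an expert trajectory from each. A dummy start gives an empty trajectory.
3. Draw $\hat r_k$ from the updated posterior.

## 5 Producing a PAC policy

The analysis has three parts, with proofs in Appendices A and B.

1. Within a stage, $\tilde\pi$ reaches any set of states at most $e^\ell$ times as often as the sampled expert does. About $e^\ell$ demonstrations therefore make that sample reliable for the whole stage.
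2. An episode accumulates at most about $HJ(x)$ nats, so $K$ stages suffice.
3. Conversely, an environment can switch to a new hidden rule whenever a path becomes too good to appear among $n$ expert trajectories. Each session then uncovers only one rule.

**Theorem 1.** *On every instance, the method of Section 4.3 succeeds with*

$$n\le\Lambda^{O(1)}\exp\Bigl(\frac{HJ(x)+O(\log A\,\sqrt{H\log\Lambda})}{K}\Bigr).$$

**Theorem 2.** *In each case below there is a finite MDP with deterministic transitions, and a prior, on which every $K$-session learner using $n$ trajectories has $\mathbb P[R_r^\pi\le\epsilon]\le1/4$. The reward class satisfies*

$$|\mathcal R|\le\lceil90nH\log A\rceil^K\,\lceil90H^2\log^2A\rceil .$$

*(a) Suppose $K\log(30nA)+\log(30eH\log A)<HJ(x)$. Then the instance can be chosen with $\beta\mu\le2+\log A$.*

*(b) Let $b\ge1$ be an integer and $g=\lceil\log_A(b+1)\rceil$. Suppose*

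$$K\log(30nA^b)+\log(30eH\log A)+(Hg/b+2b)\log A<HJ(x).$$

*Then the rewards can be chosen linear, with $d\le(K+1)(HA+1)^2$ and $\beta\mu$ polynomial in $H$ and $\log A$.*

A small reward class permits a different strategy.

**Theorem 3.** *Every instance has a successful $K$-session learner that uses only annotations, with*

$$n\le\Lambda^{O(1)}\min\{A^H,|\mathcal R|\}^{1/K}.$$

Theorems 1, 2(a) and 3, together with (2), give our main result.

**Corollary 1.** *If $\beta\mu\ge2+\log A$, then for every $K\ge1$,*

$$\log n_K^*=\frac{\min\{HJ(\beta\epsilon/H),\,h\}}K\ \pm\ O\Bigl(\log\Lambda+\frac{\log A\,\sqrt{H\log\Lambda}}K\Bigr).$$

For example, fix $A$, $\delta$ and $x\in(0,w_A)$. Let $h\ge HJ(x)$ and let $\Lambda$ be polynomial in $H$. Then

$$\log n_K^*=(1+o(1))\,\frac{HJ(x)}K\pm O(\log H).$$

Theorem 2(b) with $b=\lceil\log H\rceil$ gives the same formula for linear rewards, when $d$, $h$ and $\beta\mu$ are suitably large polynomials in $H$.

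Two consequences follow. First, with a polynomial budget, guaranteeing any fixed fraction below one of the expert's worst-case regret takes $\Theta(H/\log H)$ sessions. Second, for $K=1$ our method starts every demonstration from $\rho$. Choosing start states in advance therefore does not improve the worst-case exponent of passive learning.

**Extension to infinite classes.** Theorem 1 uses $h$ only as a bound on the mutual information $I(r;\mathcal D)$. Suppose $\mathcal R$ has a sup-norm $\zeta$-net of size $N_\zeta$. Replacing $r$ by its nearest net point changes each action log-probability by at most $2\beta H\zeta$. Conditioning on that net point gives

$$I(r;\mathcal D)\le\log N_\zeta+2\beta H^2n\zeta .$$

For any prior on linear rewards with $|r|\le r_{\max}$, we may therefore use $h=2+d\log(1+2\beta r_{\max}H^2n)$.

**Annotations and linear rewards.** The instances in Theorem 2 have either small immediate regrets or low-dimensional linear rewards. When both properties hold, adaptivity is unnecessary.

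**Theorem 4.** *For linear rewards and any prior, one session of $\Lambda^{O(1)}e^{\beta\mu}$ annotations suffices. The queries do not depend on the prior, and $h$ can be omitted from $\Lambda$.*

**Theorem 5.** *Let $L=\lceil\log_A(30n)\rceil$ and suppose $KL+6\le H$. There is an instance with linear rewards and*

$$|\mathcal R|=A^{KL+5},\qquad \beta\mu=\max\{2\beta\epsilon,\ 1+\log(60n)\},\qquad d=O\bigl(H\log A\,(\log(60n)+\beta\epsilon)^2\bigr)$$

*on which every $K$-session learner using $n$ annotations has $\mathbb P[R_r^\pi\le\epsilon]\le1/4$. If $\beta\epsilon\le1/(2H)$, the same holds for $n$ trajectories.*

Theorems 3–5 determine two more exponents.

**Corollary 2.** *Up to an additive $O(\log\Lambda)$, the logarithm of the worst-case number of demonstrations is as follows.*

1. *With annotations only, it is $\min\{H\log A,h\}/K$, provided $\beta\mu\ge\max\{2\beta\epsilon,1+H\log A\}$.*
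2. *With linear rewards and either kind of query, it is $\min\{(H\log A)/K,\ h/K,\ \beta\mu\}$, provided $\beta\epsilon\le1/(2H)$ and $d$ is at least a sufficiently large constant times $(H\log A)^3$.*

Trajectories thus lower the rate from $\log A$ to $J(x)$. This is an exponential saving when $x$ is a positive constant, and the difference in rates vanishes as $x\to0$.

## 6 Discussion and conclusion

A session of $n$ demonstrations lets an apprentice move about $\log n$ nats away from a Boltzmann-rational expert, and in the worst case no further. Reaching regret $\epsilon$ takes $HJ(\beta\epsilon/H)$ nats, unless the reward class is exhausted first. Doubling the number of sessions is therefore worth about as much as squaring the number of demonstrations.

These are worst-case statistical results. We have not optimized the polynomial factors, and we do not bound the cost of posterior sampling or planning. We do not know whether the $\sqrt H$ term in Corollary 1 is necessary. For linear rewards, the exact joint dependence on $\mu$ and $\epsilon$ remains open when $\epsilon$ is of order $H/\beta$. Continuous actions and misspecified experts are outside our analysis.

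## Impact statement

These results can inform how scarce human supervision is scheduled. The certificates depend on the prior and on the expert model, both of which need validation in safety-critical use.

## Appendix A. Theoretical analysis

We first establish the properties of $J$ and of the certificate, then prove the three upper bounds.

### A.1 Preliminary lemmas

**Proof of Lemma 1.** Let $\psi_z(\lambda)$ be the expression maximized in (3).

(1) $J$ is a supremum of nonincreasing affine functions. We have $0\le\psi\le\log A$, and $\psi_z(\lambda)\to\log A$ when $z=\lambda^{-1/2}$ and $\lambda\to\infty$. Hence $J(0)=\log A$.

Also $\psi_z(\lambda)=-\log\mathbb Ee^{-\lambda zB}$, where $B$ is Bernoulli with mean $(A-1)/(e^z+A-1)$. So $\psi_z$ is concave, vanishes at zero, and has slope $G(z)$ there. It follows that $J(y)>0$ exactly when $y<w_A$.

(2) For $v\ge0$,

$$0\le\log\bigl(1+(A-1)e^{-v}\bigr)-(\log A-v)_+\le\log2 .$$

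Thus $\psi(\lambda)$ is within $\log2$ of

$$\max_{z\ge0}\bigl\{(\log A-z)_+-(\log A-(1+\lambda)z)_+\bigr\}=\frac{\lambda}{1+\lambda}\log A .$$

Subtracting $\lambda y$ and taking the supremum over $\lambda$ gives the claim.

(3) We have $z\,\partial_z\psi_z(\lambda)=G((1+\lambda)z)-G(z)$. Moreover $(\log G)'(z)=1/z-e^z/(e^z+A-1)\le0$ for $z\ge2+\log A$. So $\psi_z(\lambda)$ is nonincreasing in $z$ beyond that point. ∎

**Lemma 2.** *Every policy $\pi$ determined by $\mathcal D$ satisfies $\mathbb P[R_r^\pi>C(\pi)\mid\mathcal D]\le\delta$. Moreover, if some policy $\hat\pi$ determined by $\mathcal D$ has $\mathbb ER_r^{\hat\pi}\le\epsilon\delta^2$, then the learner that outputs $\pi^{\mathrm A}$ succeeds.*

**Proof.** Let $u(s,a)$ be the lower posterior $(1-\delta)$-quantile of $\Delta_r(s,a)$, which attains the minimum in $c(s,a)$. Put

$$U=\mathbb E^\pi\sum_tu(s_t,a_t),\qquad Y_r=\mathbb E^\pi\sum_t\bigl(\Delta_r(s_t,a_t)-u(s_t,a_t)\bigr)_+ .$$

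By (1), $R_r^\pi\le U+Y_r$, while $C(\pi)=U+\mathbb E[Y_r\mid\mathcal D]/\delta$. Markov's inequality gives the first claim.

Taking $u=0$ in the definition of $c$ gives $\mathbb EC(\pi^{\mathrm A})\le\mathbb EC(\hat\pi)\le\epsilon\delta$. Hence $C(\pi^{\mathrm A})\le\epsilon$ with probability at least $1-\delta$. ∎

**Lemma 3.** *The $y$-sharpening $q$ of $p$ satisfies $q\le Ap$ and $\mathrm{KL}(q\|p)\le J(y)$.*

**Proof.** The mean of $z_a$ under $q$ is continuous in $\lambda$ and tends to zero, so the sharpening exists. Write $q(a)=p(a)e^{-\lambda z_a}/Z$. Then $Z\ge\max_ap(a)\ge1/A$, which gives $q\le Ap$.

Remove one action with $z_a=0$, and let $v_a=e^{-z_a}$ for the other $A-1$ actions. Let $\bar v\in(0,1]$ be their mean. By convexity,

$$-\log Z=\log\frac{1+\sum v_a}{1+\sum v_a^{1+\lambda}}\le\log\frac{1+(A-1)\bar v}{1+(A-1)\bar v^{1+\lambda}}\le\psi(\lambda).\tag{4}$$

If $\lambda=0$, the divergence is zero. Otherwise $\sum_aq(a)z_a=y$, so $\mathrm{KL}(q\|p)=-\log Z-\lambda y\le J(y)$. ∎

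Inequality (4) holds for every $\lambda$, and $\psi(\lambda)\le\lambda w_A$. Dividing by $\lambda$ and letting $\lambda\to0$ gives $\sum_ap(a)z_a\le w_A$. Equality holds when one action is optimal and all other $z_a$ maximize $G$. This confirms that the expert's worst-case regret is $Hw_A/\beta$.

The next lemma converts errors in action probabilities into errors in immediate regret.

**Lemma 4.** *Fix a state. Let $p,\Delta$ and $\hat p,\hat\Delta$ be the expert distributions and immediate regrets of two rewards. If a distribution $q$ satisfies $q\le A\hat p$, then*

$$\sum_aq(a)\bigl(\Delta(a)-\hat\Delta(a)\bigr)_+\le\Gamma\,\mathrm{TV}(p,\hat p).$$

**Proof.** The Boltzmann model gives

$$\beta\bigl(\Delta(a)-\hat\Delta(a)\bigr)=\log\frac{\max p}{\max\hat p}+\log\frac{\hat p(a)}{p(a)} .$$

The first term is at most $A\,\mathrm{TV}(p,\hat p)$, since $\max\hat p\ge1/A$. For the second, use $p(a)\ge e^{-\beta\mu}/A$ and the inequality $v\log v\le(v-1)(1+\log v)$ for $v\ge1$:

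$$\sum_aq(a)\Bigl(\log\frac{\hat p(a)}{p(a)}\Bigr)_+\le A(1+\beta\mu+\log A)\sum_a\bigl(\hat p(a)-p(a)\bigr)_+ .$$

The last sum equals $\mathrm{TV}(p,\hat p)$. Adding the two bounds proves the lemma. ∎

Let $P_r^k$ be the law of a trajectory that starts from $\rho_k$ and follows $\pi_r$.

**Lemma 5.** $\ \sum_{k=1}^K\mathbb E\,\mathrm{hel}^2(P_r^k,P_{\hat r_k}^k)\le h/m$.

**Proof.** Condition on everything before session $k$. Given $r$, the session's data $D$ consist of $m$ independent draws from $P_r^k$. Define

$$f(r,D,r')=\frac12\log\frac{d(P_{r'}^k)^{\otimes m}}{d(P_r^k)^{\otimes m}}(D)-m\log\bigl(1-\mathrm{hel}^2(P_r^k,P_{r'}^k)\bigr).$$

If $r'$ is a copy of $r$ independent of $(r,D)$, then $\mathbb Ee^f=1$. The Donsker–Varadhan inequality gives

$$\mathbb Ef(r,D,\hat r_k)\le I\bigl((r,D);\hat r_k\bigr)=I(D;\hat r_k)=I(D;r).$$

The equalities hold because $r$ and $\hat r_k$ are independent and identically distributed given $D$. For the same reason, the first term of $f$, which is bounded and antisymmetric in the two rewards, has mean zero. The second term is at least $m\,\mathrm{hel}^2$.

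Now remove the conditioning and sum over $k$. By the chain rule, the information terms sum to at most $I(r;\mathcal D)\le h$. ∎

### A.2 Proof of Theorem 1

Let $k_t$ be the stage of $\tilde\pi$ at time $t$.

**Step 1: stage $K+1$ is rarely reached.** Fix the sampled rewards and put $\sigma=1+\log A$. Let $X_t$ be the counter increment at time $t$, with $X_t=0$ in stage $K+1$. Conditionally on the history up to $s_t$, Lemma 3 gives

$$X_t\le\log A,\qquad \mathbb EX_t\le J(x'),\qquad \mathbb Ee^{-X_t}=1 .$$

Since $v^2\le e^v$ for $v\ge0$, we get $\mathbb EX_t^2\le\log^2A+1\le\sigma^2$. Since $e^v\le1+v+v^2$ for $v\le1$, every $0<\alpha\le1/\sigma$ satisfies

$$\mathbb Ee^{\alpha X_t}\le\exp\bigl(\alpha J(x')+\alpha^2\sigma^2\bigr).$$

Reaching stage $K+1$ requires a partial sum of the $X_t$ to reach

$$K\ell=HJ(x')+2\sigma\sqrt{H\log(1/\eta)} .$$

If $\log(1/\eta)>H$, this is impossible. Otherwise, take $\alpha=\sigma^{-1}\sqrt{\log(1/\eta)/H}$. The maximal inequality for nonnegative supermartingales then bounds the probability by $\eta$.

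**Step 2: each sample is accurate during its stage.** Fix $r$ as well, and write

$$f_k(s)=\mathrm{hel}^2\bigl(\pi_r(\cdot\mid s),\pi_{\hat r_k}(\cdot\mid s)\bigr).$$

Let $\nu$ and $\hat\nu$ be the laws of $s_t$ under $P_r^k$ and $P_{\hat r_k}^k$. If a trajectory does not contain layer $t$, assign it a dummy state at which all policies agree. The triangle inequality and data processing give

$$\sqrt{\mathbb E_{\hat\nu}f_k}=\mathrm{hel}(\hat\nu\pi_{\hat r_k},\hat\nu\pi_r)\le\mathrm{hel}(\hat\nu\pi_{\hat r_k},\nu\pi_r)+\mathrm{hel}(\nu,\hat\nu)\le2\,\mathrm{hel}(P_r^k,P_{\hat r_k}^k).$$

On the event $k_t=k$, consider the path from the start of stage $k$ to $s_t$. Its likelihood ratio under $\tilde\pi$ relative to $P_{\hat r_k}^k$ is the exponential of the current counter, which is less than $e^\ell$. Therefore

$$\mathbb E^{\tilde\pi}\bigl[\mathbf 1\{k_t=k\}f_k(s_t)\bigr]\le4e^\ell\,\mathrm{hel}^2(P_r^k,P_{\hat r_k}^k).\tag{5}$$

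Define

$$Y=\mathbb E^{\tilde\pi}\sum_t\mathbf 1\{k_t\le K\}\bigl(\Delta_r(s_t,a_t)-\Delta_{\hat r_{k_t}}(s_t,a_t)\bigr)_+ .$$

Apply Lemma 4, the Cauchy–Schwarz inequality, (5) and Lemma 5 in turn. This yields

$$\mathbb EY\le\Gamma H\sqrt{8e^\ell h/m}\le\frac{\delta^2\epsilon}{4H}.$$

**Step 3: the certificate is small.** In stage $k\le K$, bound $c(s,a)$ by choosing $u=\Delta_{\hat r_k}(s,a)$. By the definition of sharpening, this $u$ has mean at most $x'/\beta$ under $q_k$. In stage $K+1$, use $c\le\mu$. Then

$$C(\pi^{\mathrm A})\le C(\tilde\pi)\le\frac{Hx'}\beta+H\mu\eta+\frac{\mathbb E[Y\mid\mathcal D]}\delta\le\epsilon-\frac\epsilon{4H}+\frac{\mathbb E[Y\mid\mathcal D]}\delta .$$

By Markov's inequality, this is at most $\epsilon$ with probability at least $1-\delta$. Lemma 2 gives success.

Finally, convexity of $J$ gives $HJ(x')\le HJ(x)+\frac12\log A$. Substituting into $n=Km$ proves the bound. ∎

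### A.3 Proof of Theorem 3

We turn the expert into a deterministic oracle using random thresholds, a device from replicable learning (Impagliazzo et al., 2022). We then search a tree. Set

$$\zeta=\min\Bigl\{\frac12,\frac{\epsilon\delta^2}{4H\mu}\Bigr\},\qquad \xi=\min\Bigl\{\frac12,\frac{\beta\epsilon\delta^2}{8H}\Bigr\},$$

$$M=\Bigl\lceil\frac{h+\log(1/\zeta)}\zeta\Bigr\rceil,\qquad N=\Bigl\lceil\Bigl(\frac{2MHA^2}{\xi\zeta}\Bigr)^2\Bigr\rceil .$$

Let $\mathrm{sel}(p,u)$ be the first action with $p(a)\ge u\max p$. For a reward $r'$, let $\bar\pi_{r'}$ play $\mathrm{sel}(\pi_{r'}(\cdot\mid s),u)$, with a fresh uniform $u\in[1-\xi,1]$ at each step. Each of its actions has $\Delta_{r'}\le2\xi/\beta$.

Draw $M$ independent *seeds*. Each specifies an initial state, the transition randomness and the thresholds for one episode. Concatenating the actions of $\bar\pi_{r'}$ on these seeds gives a word $w(r')\in\mathcal A^{MH}$. Every shorter word $v$ determines the next state $s(v)$ and threshold $u(v)$. To *test* $v$, request $N$ annotations at $s(v)$ and return $\mathrm{sel}(\tilde p,u(v))$, where $\tilde p$ is their empirical distribution.

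**Tests along the true word are correct.** Regard the annotations for all words as drawn in advance. At a given position of $w(r)$, the threshold is independent of $r$, the state and the annotations. Let $p$ be the expert's distribution there. The test can be wrong only if the threshold separates $p(a)/\max p$ from $\tilde p(a)/\max\tilde p$ for some $a$.

These ratios differ by at most $2A\|p-\tilde p\|_\infty$, and $\mathbb E\|p-\tilde p\|_\infty\le N^{-1/2}$. So the test errs with probability at most $2A^2/(\xi\sqrt N)$. With probability at least $1-\zeta$, all $MH$ tests along $w(r)$ are correct. Call this event $E$.

**Recovering the word.** Let $\#(v)$ count the rewards whose words extend $v$, and let $B=\lceil e^{h/K}\rceil$. Maintain a word $v$, initially empty, and stop if $\#(v)=0$. In each session, test every incomplete extension $v'$ of $v$, including $v$ itself, with $\#(v')\ge\#(v)/B$. There are at most $B$ such words of each length. Then extend $v$ by following the answers until it is complete or untested.

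On $E$, the word $v$ remains a prefix of $w(r)$, so $\#(v)\ge1$. A session that leaves it incomplete divides $\#(v)$ by more than $B$. As $B^K\ge|\mathcal R|$, the word is complete after $K$ sessions. This uses at most $KMHBN$ annotations.

Alternatively, treat the $M$ episodes in parallel. In each session, test all continuations needed to advance every episode by $\lceil H/K\rceil$ steps. This recovers $w(r)$ on $E$ with at most $KMNA^{\lceil H/K\rceil}$ annotations. We use the cheaper scheme.

**Choosing a policy.** Select a reward $r'$ whose word equals the recovered one, or any reward if there is none. Suppose a reward's rollout differs from that of $r$ with probability above $\zeta$ on a fresh seed. It then matches on all $M$ seeds with probability at most $e^{-M\zeta}$. A union bound over $\mathcal R$ gives

$$\mathbb ER_r^{\bar\pi_{r'}}\le\frac{2H\xi}\beta+H\mu\bigl(\zeta+e^{h-M\zeta}+\mathbb P[E^c]\bigr)\le\epsilon\delta^2 .$$

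Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 4

Let $\Phi(\pi)=(1,\mathbb E^\pi\sum_t\phi(s_t,a_t))$. For each $r$, the regret $R_r^\pi$ is linear in $\Phi(\pi)$.

Choose policies $\pi_1,\dots,\pi_{d'}$, with $d'\le d+1$, whose vectors form a basis of the span of all $\Phi(\pi)$. Choose them so that the absolute determinant is at least half its supremum. By Cramer's rule,

$$\Phi(\pi)=\sum_i\alpha_i(\pi)\Phi(\pi_i)\qquad\text{with }|\alpha_i(\pi)|\le2 .$$

This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

Simulate each $\pi_i$ for $M$ episodes and request $N$ annotations at every visited state. All these queries fit in one session. Following Hotz and Miller (1993), we invert the empirical choice probabilities $\tilde p$. We estimate $\Delta_r(s,a)$ by $\beta^{-1}\log(\max\tilde p/\tilde p(a))$, clipped to $[0,\mu]$.

Every action has probability at least $e^{-\beta\mu}/A$. By Chebyshev's inequality, all $A$ frequencies have relative error at most $\xi\le1/2$, except with probability $A^2e^{\beta\mu}/(N\xi^2)$. When they do, the estimate has error at most $3\xi/\beta$. Let $\hat R_i$ be the average estimated total along the episodes of $\pi_i$. By (1),

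$$\mathbb E\bigl|\hat R_i-R_r^{\pi_i}\bigr|\le\frac{H\mu}{\sqrt M}+\frac{3H\xi}\beta+\frac{H\mu A^2e^{\beta\mu}}{N\xi^2}.$$

Suitable choices with $M,1/\xi\le\Lambda^{O(1)}$ and $N\le\Lambda^{O(1)}e^{\beta\mu}$ make this at most $\epsilon\delta^2/(4(d+1))$.

The estimate $\hat R(\pi)=\sum_i\alpha_i(\pi)\hat R_i$ is affine in the feature expectations, so planning yields a minimizer $\hat\pi$. Its error is at most $2\sum_i|\hat R_i-R_r^{\pi_i}|$ for all policies simultaneously. The regret of $\hat\pi$ is at most twice that error, so $\mathbb ER_r^{\hat\pi}\le\epsilon\delta^2$. Lemma 2 applies. ∎

## Appendix B. Failure modes of limited interaction

In all constructions, the state is the string of actions taken so far, and episodes start from the empty string. The learner may query any string.

### B.1 Proof of Theorem 2(a)

We describe the construction for $H_0\le H$ steps, divided into blocks of length $b$. Part (a) uses $b=1$ and $H_0=H$. Multiples of $b$ are called *checkpoints*.

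Choose $\lambda>0$ so that the assumed inequality still holds with $\psi(\lambda)-\lambda x$ in place of $J(x)$. Write $\psi=\psi(\lambda)$, and let $z\le2+\log A$ attain it. For a word $c\in\mathcal A^{H_0}$ and an action string $a$, define the score

$$W_c(u,v)=\prod_{t=u+1}^v\exp\bigl(\psi-\lambda z\,\mathbf 1\{a_t\ne c_t\}\bigr).$$

Each factor is at most $A$. By (3), a factor has mean one if $a_t$ is drawn with probability proportional to $e^{-z\mathbf 1\{a_t\ne c_t\}}$. If instead $a_t$ is fixed and $c_t$ is uniform, a mismatch is at least as likely, so the mean is at most one.

Fix a threshold $T>1$. For a string $a_{1:v}$ and a checkpoint $u\le v$, define

$$F_c(a_{1:v},u)=\begin{cases}1&\text{if }W_c(u,v')\ge T\text{ at some checkpoint }v'\in(u,v],\\ \min\{1,W_c(u,v)/T\}&\text{otherwise.}\end{cases}$$

**Lemma 6.** *There is a list $\mathcal C_T$ of $\lceil3TH\log A\rceil$ words such that, for every $(a_{1:v},u)$, the average of $F_c(a_{1:v},u)$ over the list is at most $3/T$.*

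**Proof.** For a uniform word $c$, the score is a supermartingale in $v$. Optional stopping gives $\mathbb EF_c\le1/T$. As $F_c\in[0,1]$, it follows that $\mathbb Ee^{F_c}\le e^{(e-1)/T}$.

Draw $M=\lceil3TH\log A\rceil$ independent words. Their average exceeds $3/T$ with probability at most $e^{-M/T}\le A^{-3H}$. There are fewer than $2(H+1)A^H\le A^{3H}$ pairs $(a_{1:v},u)$, so a suitable list exists. ∎

**The environment.** Put $T=30n$ and $T_0=30H\log A$. Draw independent *keys* $c^1,\dots,c^K$ uniformly from $\mathcal C_T$, and an independent $c^{K+1}$ uniformly from $\mathcal C_{T_0}$. This gives the stated bound on $|\mathcal R|$.

Every path starts at level 1. Suppose level $k\le K$ begins at checkpoint $u$. It ends at the first checkpoint $v>u$ with $W_{c^k}(u,v)\ge T$, and level $k+1$ then begins. Level $K+1$ never ends.

An action $a_t$ taken at level $k$ is an *error* if $a_t\ne c_t^k$. Errors have reward $-z/\beta$, and other actions have reward zero. Every state has an error-free action, so $V^*=0$. The immediate regret is thus $z/\beta$ for errors and zero otherwise.

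**Step 1: each session reveals at most one key.** Define a *truncated experiment* in which the expert in session $k$ behaves as if level $k$ never ended. The data from sessions $1,\dots,k$ then depend on the keys only through $c^1,\dots,c^k$. In particular, $c^k$ remains uniform given the earlier keys and the queries of session $k$.

Say that a demonstration in session $k$ *escapes* if level $k$ ends somewhere on its full string, including the prefix chosen by the learner. The real and truncated experiments can be coupled to agree unless some demonstration escapes.

In the truncated experiment, condition on the earlier keys and consider a query $a_{1:v}$ in session $k$. The earlier keys determine whether this prefix has entered level $k$, and when. While the expert acts at level $k$, the score is a nonnegative martingale. The maximal inequality gives two cases.

- If the prefix has not entered level $k$, the escape probability is at most $1/T$.
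- If it entered at checkpoint $u$, the escape probability given $c^k$ is at most $F_{c^k}(a_{1:v},u)$. By Lemma 6, its average is at most $3/T$.

The probability of any escape is therefore at most $3n/T=1/10$.

**Step 2: the last key cannot be guessed.** In the truncated experiment, $c^{K+1}$ is independent of the other keys and the output $\pi$ jointly. Let $W_{\mathrm{last}}$ be a path's score during level $K+1$, with $W_{\mathrm{last}}=1$ if that level is not reached. Lemma 6 gives

$$\mathbb E\,\mathbb P^\pi[W_{\mathrm{last}}\ge T_0]\le3/T_0 .$$

With probability at least $9/10$, therefore, $\mathbb P^\pi[W_{\mathrm{last}}\ge T_0]\le1/(H\log A)$. Since $W_{\mathrm{last}}\le A^H$, on this event

$$\mathbb E^\pi\log W_{\mathrm{last}}\le\log T_0+1.\tag{6}$$

**Step 3: bounded scores force regret.** On any path, each of the first $K$ levels has score at most $TA^b$. The product of the scores of all levels is $\exp(H_0\psi-\lambda z\cdot\#\text{errors})$. Also $\beta R_r^\pi\ge z\,\mathbb E^\pi[\#\text{errors}]$. Taking logarithms and expectations, (6) gives

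$$H_0\psi-\lambda\beta R_r^\pi\le K\log(30nA^b)+\log(30eH\log A).$$

If $R_r^\pi\le\epsilon$, this implies

$$H(\psi-\lambda x)\le K\log(30nA^b)+\log(30eH\log A)+(H-H_0)\log A.\tag{7}$$

For $b=1$ and $H_0=H$, this contradicts the choice of $\lambda$. So in the real experiment $\mathbb P[R_r^\pi\le\epsilon]\le1/10+1/10$. ∎

### B.2 Proof of Theorem 2(b)

The rewards above depend on the keys through the level rule, which is not linear. We instead let the agent report its own error counts, and we check the report with a quadratic penalty. The maximization in $Q^*$ then reproduces the level rule.

Let $N=\lfloor(H-1)/(b+g)\rfloor$ and $H_0=Nb$. Since $g\le b$,

$$H-H_0\le Ng+b+g\le Hg/b+2b.\tag{8}$$

The hypothesis forces $H>2b$, so $N\ge1$.

Keys, levels and errors during the first $H_0$ steps are as in B.1. The next $Ng$ actions encode a *report* $y\in\{0,\dots,b\}^N$ through a fixed surjection. Any further actions before step $H$ are ignored. At step $H$, one action means *submit* and all others mean *decline*.

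The score of a block depends only on its error count. Reading $y_j$ as the error count of block $j$ therefore determines a claimed level $k_j(y)$ for each block, as a function of $y_1,\dots,y_{j-1}$. Let $e_j(a,c)$ count the mismatches between $a$ and $c$ in block $j$. All rewards are zero except that of submitting, which is

$$\frac z\beta\Bigl(H_0-\sum_jy_j\Bigr)-\frac{zH+\log(20n)}\beta\sum_j\bigl(e_j(a,c^{k_j(y)})-y_j\bigr)^2 .$$

**Linearity.** Let $u_k$ be the vector with entries $1$ and $\mathbf 1\{c_t^k=a'\}$ for all $t,a'$. At each state, the reward is a known linear function of $\theta=(u_ku_k^\top)_{k\le K+1}$. This gives the bound on $d$. The hypothesis implies $\log n\le H\log A$, which gives the bound on $\beta\mu$.

**Optimal values.** By induction on $j$, the penalty vanishes exactly when $y$ is the true error vector $y^*(a)$. Submitting the true report earns $(z/\beta)(H_0-\#\text{errors})\ge0$. Submitting a false one earns at most $-\log(20n)/\beta$, so a final state with a false report has value zero.

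It follows that, during the first $H_0$ steps,

$$V^*(s)=\frac z\beta\bigl(H_0-\#\text{errors so far}\bigr).$$

The immediate regrets and the expert in these steps are exactly those of B.1. By (1), every policy again satisfies $\beta R_r^\pi\ge z\,\mathbb E^\pi[\#\text{errors}]$.

**The added states reveal no later keys.** The expert submits a given false report with probability at most $1/(20n)$. Replace it by an expert that always declines false reports, choosing uniformly among the declining actions. This changes the law of the experiment by at most $1/20$ in total variation.

After step $H_0$, the modified expert depends on the keys only through $y^*(a)$. In session $k$ of the truncated experiment, compute this vector as if level $k$ never ended. It then depends only on $c^1,\dots,c^k$, and it is correct unless the demonstration escapes.

Steps 1–3 of B.1 now apply to the first $H_0$ actions of each string. By (8), inequality (7) contradicts the choice of $\lambda$. Hence $\mathbb P[R_r^\pi\le\epsilon]\le1/20+1/10+1/10=1/4$. ∎

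### B.3 Proof of Theorem 5

The key $c$ is uniform on $\mathcal A^{KL+5}$. It consists of $K$ segments of length $L$, followed by five more symbols. Put $B=2\epsilon+\log(60n)/\beta$.

Assign unit vectors $v_a$ to the words $a\in\mathcal A^{KL+5}$ so that $|\langle v_a,v_{a'}\rangle|\le1/(\beta B)$ for $a\ne a'$. Normalized random sign vectors achieve this in dimension $O((\beta B)^2H\log A)$, by Hoeffding's inequality and a union bound.

The first $KL+5$ actions form a word $a$. At step $H$ the agent submits or declines, as in B.2. The only nonzero reward is for submitting:

$$2\epsilon-B\bigl(1-\langle v_c,v_a\rangle\bigr).$$

This is linear in $(1,v_c)$. It equals $2\epsilon$ if $a=c$, and otherwise lies within $1/\beta$ of $-\log(60n)/\beta$. States consistent with the key have value $2\epsilon$, and all others have value zero. This gives the stated $\mu$.

The expert submits a wrong word with probability at most $e/(60n)$. As in B.2, we may assume it never does, at a total cost of at most $1/20$.

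In session $k$ of the truncated experiment, the expert treats every string of length at least $kL$ as inconsistent with the key. Its behaviour then depends only on the first $k$ segments. The two experiments agree unless, for some $k$, the expert in session $k$ acts at a state that matches all of the first $k$ segments.

Segment $k$ is uniform given the queries of session $k$. An annotation therefore causes this event with probability at most $A^{-L}$.

For a trajectory, suppose the query fixes $j$ symbols of segment $k$. They are correct with probability $A^{-j}$. The expert supplies each remaining symbol correctly with probability at most $e^{2\beta\epsilon}/A$. When $\beta\epsilon\le1/(2H)$, the event thus has probability at most $eA^{-L}$. In either case, the total over all queries is at most $e/30<1/10$.

Finally, regret at most $\epsilon$ requires the policy to produce the whole key with probability at least $1/2$. In the truncated experiment, the policy is independent of the last five symbols. By Markov's inequality, it meets this requirement with probability at most $2A^{-5}\le1/16$. Altogether,

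$$\mathbb P[R_r^\pi\le\epsilon]\le\frac1{20}+\frac1{10}+\frac1{16}<\frac14 .\qquad∎$$
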